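# The Odds at Which Bad News Arrives: A Short Proof for Learning while Experimenting

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent who does not discount runs an exponential bandit and may quit for good at any time. While experimenting, he can pay to search for one kind of conclusive news, good or bad. Damiano, Li and Suen characterized his optimal policy. We give a short proof of their characterization. With good news, the payoff is an integral over the odds that the arm is good, and it can be maximized point by point. With bad news, the gain from search is the expectation of one concave function of the odds at which the news arrives, and the slow and fast cases each follow from one inequality. The proof allows all measurable search intensities and uses no smooth-pasting condition. It also shows that the optimal plan is unique outside a few listed cases.

**JEL classification.** C61, D83

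**Keywords.** Exponential bandit, information acquisition, conclusive news, most rapid approach.

## 1. Introduction

In the exponential bandit of Keller, Rady and Cripps (2005), an agent finds out whether a risky arm is good only by running it. Damiano, Li and Suen (2017), henceforth DLS, give him a second instrument. In an undiscounted model with irreversible quitting, he may pay for a search that runs alongside the arm and can reveal the state. A *positive* search can only prove that the arm is good, and a *negative* search can only prove that it is bad.

The main theorem of DLS, stated in their Propositions 1, 2 and 5, gives the optimal policy when one of these searches is available. An expensive search is never needed. A cheap positive search is used just before quitting. A cheap negative search is used on an interval of beliefs, and its effect depends on its speed. If bad news comes more slowly than success, the belief drifts down through the interval. Otherwise, an agent who starts searching continues until the state is revealed.

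DLS derive a differential equation for each action. They use four lemmas to exclude interior intensities and to rank the slopes of the value function, and then join the pieces. Smooth pasting fails at one boundary of the fast case, which needs its own argument. We know of no other proof of these statements.[1]

In this paper we compute the payoff of an arbitrary plan and bound it directly. Positive search needs only a change of variable. Negative search rests on one identity, Lemma 1. Apart from a term that depends on where he quits, the agent's gain from search is the expected value of a concave function $h$ of the odds at which bad news reaches him. He therefore wants the news to arrive near the peak of $h$. A slow search cannot hold the odds at the peak, so he searches in a window around it. A fast search can, so he either heads for the peak as quickly as possible or does not search at all.

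Several ingredients come from earlier work. The model, the thresholds and the policies are due to DLS, and $h$ is a rescaling of their net benefit of negative information. The reduction to a deterministic plan along the no-news history is standard. It is used by Che and Mierendorff (2019), whose solution also has a stationary belief and a once-and-for-all choice between modes of learning.[2] Integrating out the control and steering to the best state is the most rapid approach method of Spence and Starrett (1975). Our inequality for the slow case is a verification argument for a simple stopping problem with Poisson opportunities, of the kind studied by Dupuis and Wang (2002). Our contribution is the identity and the short route it gives to the theorem.

Section 3 proves the theorem, using no result from these papers. Section 4 deduces the three remaining propositions of DLS in a few lines each.

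[1] We follow the February 2017 version. The abstract of the journal version (Damiano, Li and Suen, 2020) describes an agent who suspends the arm in order to search. That variant and the use of both searches together are extensions in the 2017 version, and we do not treat them.

[2] For other problems of choosing among conclusive Poisson sources, see Mayskaya (2019) and Lizzeri, Shmaya and Yariv (2024).

## 2. Model

The state is $\mathcal G$ with prior probability $\gamma\in(0,1)$, and $\mathcal B$ otherwise. Running the arm costs $c>0$ per unit of time. In state $\mathcal G$ a success arrives at rate $\lambda>0$, pays $\pi$, and ends the problem. In state $\mathcal B$ it never arrives. We assume $c<\lambda\pi$. Quitting, denoted $Q$, is final and pays nothing. There is no discounting.

While the arm runs, the agent may search at an intensity $\delta\in[0,1]$ for an additional flow cost $\delta k$, where $k>0$. In the positive model, search reveals state $\mathcal G$ at rate $\delta\alpha$, where $\alpha>0$, and is silent in state $\mathcal B$. In the negative model the roles of the two states are exchanged. We write $D$ for running the arm with $\delta=0$, and $P$ or $N$ for running it with $\delta=1$ in the respective model. Set
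$$p=\frac c\lambda,\qquad q=\frac k\alpha,\qquad w=\pi-p>0 .$$
Beliefs are often expressed as odds $x=\gamma/(1-\gamma)$. A belief and its odds always carry the same label, as in $\gamma^*$ and $x^*$.

After bad news the agent quits. After good news he runs the arm until it succeeds, which is worth $w$. It remains to choose a *plan* for the history in which nothing has happened: a quitting time $T\in[0,\infty]$ and a measurable intensity $\delta_t\in[0,1]$ for $t<T$. Plans that agree at almost all times are identified. A randomized strategy is a lottery over plans and cannot beat the best plan. A *policy* assigns an action to each belief, and it is optimal if it generates an optimal plan from every prior.

Let $g_t$ be the probability that the state is $\mathcal G$ and nothing has happened by time $t$. Define $b_t$ likewise for $\mathcal B$. Then $g_0=\gamma$, $b_0=1-\gamma$, and the current odds are $x_t=g_t/b_t$. Almost everywhere,
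$$\begin{aligned}\dot g&=-(\lambda+\delta\alpha)g,&\dot b&=0&&\text{in the positive model},\\ \dot g&=-\lambda g,&\dot b&=-\delta\alpha b&&\text{in the negative model}.\end{aligned}\tag{1}$$
In the negative model the payoff of a plan is
$$\Pi=\int_0^T\big[\lambda(wg_t-pb_t)-\delta_t\alpha q(g_t+b_t)\big]\,dt.\tag{2}$$
In the positive model the integrand has the additional term $\delta_t\alpha wg_t$. Plans with payoff $-\infty$ can be ignored, so from now on **every plan has finite payoff**. In particular, if $T=\infty$ then $b_t$ is integrable.

## 3. Analysis

Suppose first that the agent never searches. Then $dt=-dx/(\lambda x)$, and (2) becomes $b_0\int_{x_T}^{x_0}(w-p/x)\,dx$. The integrand changes sign at $x_{QD}=p/w$, that is, at $\gamma_{QD}=c/(\lambda\pi)$. The best such plan follows the *no-information policy*: $Q$ on $(0,\gamma_{QD}]$ and $D$ on $(\gamma_{QD},1)$. Define, for all $x>0$,
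$$L(x)=\int_{x_{QD}}^x\Big(w-\frac py\Big)dy=wx-p-p\log\frac{x}{x_{QD}}.\tag{3}$$
This function is nonnegative and vanishes only at $x_{QD}$. The no-information plan earns $V_D(\gamma)=(1-\gamma)L(x)$ if $\gamma\ge\gamma_{QD}$, and zero otherwise.

### 3.1. Positive information acquisition

The thresholds for this model are
$$k_P=\alpha p(1-\gamma_{QD}),\qquad \gamma_{PD}=1-\frac qp,\qquad \gamma_{QP}=\frac{c+k}{\lambda\pi+\alpha w}.$$
Note that $k<k_P$ if and only if $\gamma_{QD}<\gamma_{PD}$.

**Proposition 1.** *Suppose that search is positive.*

*(i) For $k\ge k_P$, the no-information policy is optimal.*

*(ii) For $k<k_P$, we have $\gamma_{QP}<\gamma_{QD}<\gamma_{PD}$. It is optimal to play $Q$ on $(0,\gamma_{QP}]$, $P$ on $(\gamma_{QP},\gamma_{PD}]$, and $D$ on $(\gamma_{PD},1)$.*

*The optimal plan is unique at every prior.*

**Proof.** Since $b_t$ is constant, $T$ is finite. The odds fall according to $\dot x=-(\lambda+\delta\alpha)x$, so a plan amounts to a choice of $x_T\le x_0$ and of an intensity $\delta(x)$. Changing variables,
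$$\Pi=b_0\int_{x_T}^{x_0}\Big[w-\frac1x\cdot\frac{\lambda\,p+\delta\alpha\,q(1+x)}{\lambda+\delta\alpha}\Big]dx.\tag{4}$$
The last fraction is a weighted average of $p$ and $q(1+x)$. It is therefore uniquely minimized by $\delta=1$ at beliefs below $\gamma_{PD}$, and by $\delta=0$ at beliefs above $\gamma_{PD}$.

For both $\delta=0$ and $\delta=1$, the bracket in (4) is continuous and strictly increasing in $x$, and tends to $-\infty$ as $x\to0$. The same is true of the larger of the two. The agent should thus continue exactly as long as this maximum is positive.

The bracket with $\delta=0$ vanishes at $x_{QD}$. If $\gamma_{PD}\le\gamma_{QD}$, so does the maximum, which gives (i). If $\gamma_{PD}>\gamma_{QD}$, the maximum is positive at $x_{QD}$. Its zero then lies lower, where $\delta=1$, and solves $(\lambda+\alpha)wx=c+k(1+x)$. The solution is $x_{QP}$, which gives (ii). ∎

### 3.2. Negative information acquisition

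Define
$$h(x)=p\log\frac{x}{x_{QD}}-q(1+x).\tag{5}$$
For $x\ge x_{QD}$, this is the net value of one piece of bad news received at odds $x$. The first term is the cost that the no-information plan would still have incurred in state $\mathcal B$. The second is the cost of search per discovery, since search costs $k$ and produces news at rate $\alpha/(1+x)$. The function $h$ is strictly concave, is negative on $(0,x_{QD}]$, and peaks at
$$x^*=\frac pq,\qquad\text{that is,}\qquad\gamma^*=\frac{p}{p+q}.$$

DLS state their results in terms of the benefit of negative information,
$$B_N(\gamma)=\alpha\big[\gamma\pi-p-V_D(\gamma)\big]=\alpha p(1-\gamma)\log\frac{x}{x_{QD}},\qquad \gamma_{QD}\le\gamma<1 .$$
It is strictly concave and tends to zero at both ends of its domain. Let $\gamma_N$ be its maximizer and $k_N$ its maximum. Since $B_N(\gamma)-k=\alpha h(x)/(1+x)$, we have $k<k_N$ if and only if $h(x^*)>0$. In that case $h(x_N)>0$, and the first-order condition for $\gamma_N$ reads $h'(x_N)=h(x_N)/(1+x_N)>0$. Writing $\underline x$ for the smaller zero of $h$, we obtain
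$$x_{QD}<\underline x<x_N<x^*\qquad\text{if }k<k_N.\tag{6}$$

**Lemma 1.** *From any prior, every plan satisfies*
$$\Pi=b_0L(x_0)-b_TL(x_T)+\int_0^Th(x_t)\,(-\dot b_t)\,dt.\tag{7}$$
*If $T=\infty$, then $b_T=0$ and the middle term is zero.*

**Proof.** By (3), the partial derivatives of $bL(g/b)$ in $g$ and $b$ are $w-pb/g$ and $-p\log(x/x_{QD})$. By (1),
$$\frac{d}{dt}\big[b_tL(x_t)\big]=-\lambda(wg_t-pb_t)+\delta_t\alpha b_t\,p\log\frac{x_t}{x_{QD}}.$$
Adding the integrand of (2) leaves $\delta_t\alpha b_th(x_t)=-\dot b_th(x_t)$. Integration gives (7) for finite $T$.

If $T=\infty$, then $b_t$ is monotone and integrable, so $tb_t\to0$. Also $g_t\to0$, and $|\log x_t|$ grows at most linearly. Hence $b_tL(x_t)\to0$. ∎

Since $-\dot b_t$ is the density of the arrival time of bad news, the integral in (7) is the expectation described in the introduction. Low priors and high costs can now be dealt with for both speeds at once.

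**Lemma 2.** *(i) If quitting is optimal at $\gamma_{QD}$, it is the only optimal plan at every lower prior.*

*(ii) If $k\ge k_N$, the no-information plan is optimal at every prior. It is the only optimal plan if, in addition, $k>k_N$ or $\alpha<\lambda$.*

**Proof.** The integrand of (2) is negative while $x_t<x_{QD}$. From a lower prior, a plan with $T>0$ therefore loses money until it quits or the odds reach $x_{QD}$. From there it earns at most zero. This proves (i).

For (ii), let $x_0\ge x_{QD}$. Since $L\ge0\ge h$, (7) gives $\Pi\le b_0L(x_0)=V_D(\gamma)$. Under either additional condition, $h(x_t)<0$ for almost all $t$: either $h$ has no zero, or it has one and the odds fall strictly. Equality then forces $\delta=0$ and $x_T=x_{QD}$. Part (i) covers lower priors. ∎

#### 3.2.1. Slow negative information acquisition: $\alpha<\lambda$

Here $\dot x=-(\lambda-\delta\alpha)x<0$ under every plan, so we may regard $b$ as a locally Lipschitz function of $x$. Its elasticity is $\delta\alpha/(\lambda-\delta\alpha)$. With $\mu=\alpha/(\lambda-\alpha)$, this gives
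$$0\le b'(x)\le\frac{\mu\,b(x)}{x}.\tag{8}$$
The lower bound is attained exactly under $D$, and the upper bound exactly under $N$.

**Proposition 2.** *Suppose that search is negative and $\alpha<\lambda$.*

*(i) For $k\ge k_N$, the no-information policy is optimal.*

*(ii) For $k<k_N$, there are cutoffs with $\gamma_{QD}<\gamma_{DN}<\gamma_N<\gamma^*<\gamma_{ND}<1$ such that it is optimal to play $Q$ on $(0,\gamma_{QD}]$, $N$ on $(\gamma_{DN},\gamma_{ND}]$, and $D$ elsewhere.*

*The optimal plan is unique at every prior.*

**Proof.** Part (i) is Lemma 2(ii). For (ii), let $x_{DN}=\underline x$ and
$$\Phi(x)=\int_{\underline x}^xy^\mu h'(y)\,dy=\int_{\underline x}^xy^\mu\Big(\frac py-q\Big)dy.\tag{9}$$
This function rises from zero until $x^*$ and then falls to $-\infty$. Let $x_{ND}>x^*$ be its unique zero above $\underline x$. The order of the cutoffs follows from (6).

Put $F(x)=h(x)-x^{-\mu}\Phi(x)$ on $[x_{DN},x_{ND}]$, and extend $F$ continuously by constants. Thus $F=0$ on the left and $F=h(x_{ND})$ on the right. We have $h>F$ in the interior of the interval and $h<F$ outside the interval. Differentiating shows that $xF'=\mu(h-F)^+$ everywhere, so $F\ge0$. By (8),
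$$hb'=Fb'+(h-F)b'\le Fb'+(h-F)^+\frac{\mu b}{x}=(bF)'.$$
Equality holds almost everywhere if and only if the plan uses $N$ inside the interval and $D$ outside it.

The integral in (7) equals $\int_{x_T}^{x_0}hb'\,dx$. Hence
$$\Pi\le b_0\big[L(x_0)+F(x_0)\big]-b_T\big[L(x_T)+F(x_T)\big].$$
Let $x_0\ge x_{QD}$. The last bracket is nonnegative and vanishes only at $x_T=x_{QD}$, so the stated policy attains the upper bound $b_0[L(x_0)+F(x_0)]$. Any plan that attains it must use the same intensities. It then stops searching below $x_{DN}$, so it has $T<\infty$ and must quit at $x_{QD}$. Lemma 2(i) covers lower priors. ∎

The function $F$ is the gain from search per unit of probability of state $\mathcal B$. The agent searches exactly when bad news now, worth $h$, is better than the prospect of bad news later, worth $F$.

#### 3.2.2. Fast negative information acquisition: $\alpha\ge\lambda$

The agent can now hold his belief constant by searching at intensity $\lambda/\alpha$. The *perpetual plan* plays $D$ above $x^*$, plays $N$ below $x^*$, searches at intensity $\lambda/\alpha$ at $x^*$, and never quits without bad news. Its payoff is finite, because $b_t$ eventually decays exponentially. Let $\beta=1-\lambda/\alpha\in[0,1)$ and define
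$$H(x)=\max_{y\le x}h(y)=h(\min\{x,x^*\}),\qquad M(x)=\int_0^1H(xs^{-\beta})\,ds.$$
Both functions are continuous, strictly increasing on $(0,x^*]$, and constant thereafter. Moreover, $M\ge H$.

**Lemma 3.** *From any prior, every plan satisfies*
$$\Pi\le b_0L(x_0)+(b_0-b_T)M(x_0)-b_TL(x_T).\tag{10}$$
*Among plans with $T=\infty$, the perpetual plan is the unique best. Its payoff is $V_\infty(\gamma)=(1-\gamma)[L(x)+M(x)]$.*

**Proof.** Let $s_t=b_t/b_0$. Since $\delta\le1$, we have $s_t\ge e^{-\alpha t}$, and so
$$x_t=x_0e^{-\lambda t}/s_t\le x_0s_t^{-\beta},$$
with equality if $N$ has been played throughout. Therefore
$$\int_0^Th(x_t)(-\dot b_t)\,dt\le b_0\int_{s_T}^1H(x_0s^{-\beta})\,ds\le b_0(1-s_T)M(x_0).$$
The second inequality holds because the integrand is nonincreasing in $s$. With (7), this proves (10).

If $T=\infty$, then $s_T=0$ and the second inequality is an equality. The first is an equality if and only if $x_t=\min\{x_0s_t^{-\beta},x^*\}$ at almost all times when the agent searches. The perpetual plan has this property. Since $e^{-\lambda t}=s_tx_t/x_0$, the property fixes the time at which $s_t$ passes almost every level, and so it determines the plan. ∎

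As in DLS, let $k_D$ be the cost at which $V_\infty(\gamma_{QD})=0$, or equivalently $M(x_{QD})=0$. To see that it is well defined, note that $H$, and hence $M(x_{QD})$, is continuous and strictly decreasing in $k$. At $k=k_N$ we have $H\le0$ and $H(x_{QD})<0$, so $M(x_{QD})<0$. As $k\downarrow0$, monotone convergence gives $M(x_{QD})\to\int_0^1p\log(s^{-\beta})\,ds=p\beta$. Thus for $\alpha>\lambda$ there is a unique root $k_D\in(0,k_N)$. For $\alpha=\lambda$ we set $k_D=0$. In both cases,
$$M(x_{QD})>0\iff k<k_D.\tag{11}$$

**Proposition 3.** *Suppose that search is negative and $\alpha\ge\lambda$. Below, $N$ at the belief $\gamma^*$ means search at intensity $\lambda/\alpha$.*

*(i) For $k\ge k_N$, the no-information policy is optimal.*

*(ii) For $k_D\le k<k_N$, there is a cutoff with $\gamma_{QD}\le\gamma_{DN}<\gamma_N<\gamma^*$ such that it is optimal to play $Q$ on $(0,\gamma_{QD}]$, $N$ on $(\gamma_{DN},\gamma^*]$, and $D$ elsewhere.*

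*(iii) For $k<k_D$, there is a cutoff $\gamma_{QN}\in(0,\gamma_{QD})$ such that it is optimal to play $Q$ on $(0,\gamma_{QN}]$, $N$ on $(\gamma_{QN},\gamma^*]$, and $D$ on $(\gamma^*,1)$.*

*The optimal plan is unique, except possibly when $k=k_N$, or when the prior is $\gamma_{DN}$ in (ii) or $\gamma_{QN}$ in (iii).*

**Proof.** Part (i) is Lemma 2(ii), so let $k<k_N$. For $x_0\ge x_{QD}$, the bound (10) settles the choice of plan:

- If $M(x_0)<0$, it is best to have $b_T=b_0$ and $x_T=x_{QD}$. The no-information plan is the unique optimum.
- If $M(x_0)>0$, it is best to have $b_T=0$. The perpetual plan is the unique optimum.
- If $M(x_0)=0$, both plans are optimal.

In case (ii), $M(x_{QD})\le0=H(\underline x)\le M(\underline x)$. Hence $M$ has a unique zero $x_{DN}$, which lies in $[x_{QD},\underline x]$, and (6) gives the order of the cutoffs. The no-information plan is optimal up to $x_{DN}$ and the perpetual plan above it, with Lemma 2(i) covering priors below $\gamma_{QD}$. Each plan stays on its own side of $x_{DN}$, so together they form the stated policy.

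In case (iii), (11) shows that the perpetual plan is the unique optimum at every $x_0\ge x_{QD}$. Let $x_0<x_{QD}$ and consider a plan with $0<T<\infty$. If it never reaches $x_{QD}$, it loses money. If it does, it is strictly improved by switching to the perpetual plan there. By Lemma 3, the agent should therefore either quit at once or follow the perpetual plan, according to the sign of $V_\infty(\gamma)$.

By (2), the payoff of each plan is affine in $\gamma$. So $V_\infty$, the maximum over plans with $T=\infty$, is convex. It is positive at $\gamma_{QD}$. It is negative near zero, because such a plan lasts at least $1/\alpha$ on average in state $\mathcal B$, so that $V_\infty(\gamma)\le\gamma\pi-(1-\gamma)c/\alpha$. Hence $V_\infty$ crosses zero exactly once, at some $\gamma_{QN}<\gamma_{QD}$. The perpetual plan started above $\gamma_{QN}$ stays above it, which gives the stated policy. ∎

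The lower end of the search region is simply the prior at which two plans earn the same payoff. No condition on slopes enters, so the failure of smooth pasting found there by DLS needs no separate treatment.

## 4. Comparisons

The three parts of the next result are Propositions 3, 4 and 6 of DLS. One interval is *higher* than another if both of its endpoints are larger.

**Proposition 4.** *(i) Fix $\pi$ and a common rate $\alpha$. Then $k_N>k_P$ if and only if $\lambda/c$ exceeds a critical value.*

*(ii) Suppose that the two searches have a common rate $\alpha<\lambda$ and a common cost $k<\min\{k_P,k_N\}$. Then the negative search region is higher than the positive one. Both regions expand at both ends as $k$ falls.*

*(iii) Suppose that two negative searches have $\alpha<\lambda<\alpha'$ and $k/\alpha=k'/\alpha'<k_N/\alpha$. Then the slow search region is higher than the fast one.*

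**Proof.** (i) We have $k_N>k_P$ if and only if $h(x^*)>0$ at $k=k_P$. At that cost $q=p(1-\gamma_{QD})$, so
$$h(x^*)=p\log\frac wq-p-q=p\,(\gamma_{QD}-\log\gamma_{QD}-2).$$
The last factor falls strictly from $+\infty$ to $-1$ as $\gamma_{QD}=c/(\lambda\pi)$ rises from $0$ to $1$.

(ii) We have $\gamma_{DN}>\gamma_{QD}>\gamma_{QP}$ and $\gamma_{ND}>p/(p+q)>1-q/p=\gamma_{PD}$. The positive region expands by the formulas for its endpoints. For the negative region, lowering $k$ raises $h$ and so lowers $\underline x$. In (9) it raises the integrand and adds a range on which the integrand is positive. Thus $\Phi$ rises, and so does its zero $x_{ND}$.

(iii) The two searches share the same function $h$. The slow region runs from $\underline x$ to a point above $x^*$. The fast region ends at $x^*$. It begins below $\underline x$, because $\beta>0$ implies $M(\underline x)>H(\underline x)=0$. ∎

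## 5. Discussion

The difference between the two searches shows in the quantity $b_t$. Positive search leaves it unchanged, so choices made at different beliefs do not interact, and (4) is maximized point by point. Negative search depletes it, so bad news found today cannot be found at better odds tomorrow. Lemma 1 isolates this trade-off, and the speed of search enters only through the constraint on where the news can be made to arrive.

The argument relies on conclusive news, which leaves a single history to plan for, and the formulas for $L$ and $h$ rely on the absence of discounting. We make no claim about models without these two features.
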